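\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{definition}[theorem]{\bf Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad \hfill$\Box$\vspace{2ex}}

\def \bN {\mathbb N}
\def \bR {\mathbb R}
\def \bW {{\bf W}}
\def \bP {{\bf P}}
\def \bbb {{\bf b}}
\def \bc {{\bf c}}
\def \cF {{\cal F}}
\def \cN {{\cal N}}

\begin{document}
\title{\bf A Short Proof of the Convergence of Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu and Zhang proved that ReLU networks of a fixed width converge pointwise, as their depth grows, when the bias vectors and the deviations of the weight matrices from the identity are absolutely summable. We prove this theorem in a few lines. The input of every layer after the first is a nonnegative vector, and the ReLU function cannot enlarge a perturbation of such a vector. The resulting inequality between two consecutive layers shows both that the outputs are bounded and that their increments are summable. No activation domains, activation matrices or products of matrices are needed. Under the original hypotheses we obtain uniform convergence on bounded sets with an explicit error bound, and the same proof applies to residual networks.
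\end{abstract}

\section{Introduction}

Deep neural networks represent functions by composing many simple layers, and architectures such as residual networks \cite{He} have made very large depths practical. It is therefore natural to ask of a network what one asks of a series: which conditions on its parameters make it converge when layers are added indefinitely?

Xu and Zhang \cite{XZ} gave an answer for the ReLU activation function. Their main result (\cite{XZ}, Theorem 5.1) states that networks of a fixed width with weight matrices $\bW_n$ and bias vectors $\bbb_n$ converge pointwise on $[0,1]^d$ if
\begin{equation}\label{hyp}
\bW_n=I+\bP_n,\ \ n\ge2,\qquad \sum_{n=2}^\infty\|\bP_n\|<+\infty,\qquad \sum_{n=1}^\infty\|\bbb_n\|<+\infty.
\end{equation}
Their proof partitions the cube into activation domains and expresses the network on each of them through diagonal matrices of zeros and ones. Two limits then have to be established. The first, an infinite product of matrices, is handled by expanding the partial products, showing that products of the diagonal matrices stabilize, and applying a combinatorial tail estimate. The second, which collects the biases, takes a separate Cauchy argument.

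We briefly review the related work. Activation matrices remain the tool in the extensions of this theorem to convolutional networks by Xu and Zhang \cite{XZcnn}, to residual networks by Huang and Zhang \cite{HZ}, and to the leaky ReLU by Huang, Xu, and Zhang \cite{HXZ}. Direct estimates leading to uniform convergence appear in \cite{HXZ,XZuniform} for an activation function with Lipschitz constant $L$. They require $L\lim_{n\to\infty}\|\bW_n\|<1$, whereas this quantity equals $1$ for the ReLU function under \eqref{hyp}. Closest to our point of view are two operator-theoretic studies. Combettes and Pesquet \cite{CP}, before \cite{XZ}, regarded the ReLU function as the projection onto a half-line and analyzed summable perturbations of periodic networks. Their Assumption 5.1 covers \eqref{hyp}, which offers another route to pointwise convergence, through the fixed point theory of averaged operators. Shu, Jia, Meng, and Xu \cite{Shu} used Lipschitz operator theory to study infinite compositions of operators that are summably close to a generalized projection, and noted the connection with the work of Xu and Zhang.

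The purpose of this paper is to prove the theorem of Xu and Zhang directly from the definition of the network. Our observation is that it suffices to compare each layer with the one just before it. The output of a layer is left unchanged by the ReLU function. Hence the next layer moves this output $u$ by at most $\|\bP_nu+\bbb_n\|$, whichever nodes are activated. Using this one inequality twice, we reduce the theorem to the Weierstrass M-test. The proof needs no formula for the network, no auxiliary iteration, no compactness argument for the iterates and no fixed point theorem. It also yields uniform convergence and a rate.

The ingredients are standard, and what we contribute is their combination into a short proof. The view of a layer as a summable perturbation of a projection is present in \cite{CP,Shu}. That a ReLU layer can pass the output of the preceding one unchanged is emphasized by Schmidt-Hieber \cite{SH}. Our boundedness step is the usual discrete Gronwall argument, and bounding the iterates before summing their increments is the familiar way to treat absolutely convergent infinite products.

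There are three further sections. Section 2 fixes the notation, and Section 3 contains the entire proof of the main theorem. Section 4 is a complement, not used in that proof, in which we also recover by short arguments the two limits mentioned above and the necessary condition of \cite{XZ} on the bias vectors.

\section{Deep ReLU Networks and Convergence}

This section introduces the networks and the norms used to measure them.

Let $\sigma(t):=\max(t,0)$, $t\in\bR$, be the ReLU function, acting on vectors one component at a time. Fix an input dimension $d\in\bN$ and a width $m\in\bN$.

\begin{definition} {\bf (Deep ReLU networks)}
Given $\bW_1\in\bR^{m\times d}$, $\bW_n\in\bR^{m\times m}$ for $n\ge2$, and $\bbb_n\in\bR^m$ for $n\in\bN$, the networks $\cN_n:\bR^d\to\bR^m$ are
\begin{equation}\label{network}
\cN_1(x):=\sigma(\bW_1x+\bbb_1),\qquad \cN_n(x):=\sigma(\bW_n\cN_{n-1}(x)+\bbb_n),\ \ n\ge2.
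\end{equation}
\end{definition}

We study the limit of $\cN_n$ as $n\to\infty$ on a nonempty bounded set $\Omega\subseteq\bR^d$. The setting of \cite{XZ} is $\Omega=[0,1]^d$. As in that paper, $\|\cdot\|$ is any norm on $\bR^m$ that is monotone, meaning that
\begin{equation}\label{monotone}
\|u\|\le\|v\|\ \ \mbox{if}\ \ |u_i|\le|v_i|\ \mbox{for all}\ 1\le i\le m,
\end{equation}
and the same symbol stands for the induced norm on $\bR^{m\times m}$.

\section{Sufficient Conditions for Uniform Convergence of ReLU Networks}

In this section, we prove the main theorem. We first record the property of the ReLU function on which the proof rests.

\begin{lemma}\label{relu}
If $u\in\bR^m$ has nonnegative components, then
$$
\|\sigma(u+h)-u\|\le\|h\|\ \ \mbox{for all}\ \ h\in\bR^m.
$$
\end{lemma}
\begin{proof}
If $u_i+h_i\ge0$, then $|\sigma(u_i+h_i)-u_i|=|h_i|$. Otherwise, $|\sigma(u_i+h_i)-u_i|=u_i<-h_i=|h_i|$. Now apply \eqref{monotone}.
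\end{proof}

The following result, with $\Omega=[0,1]^d$, contains Theorem 5.1 of \cite{XZ}.

\begin{theorem}\label{main}
If the weight matrices and bias vectors satisfy \eqref{hyp}, then the ReLU networks $\cN_n$ converge uniformly on $\Omega$ to a continuous function $\cN$. Moreover,
\begin{equation}\label{rate}
\sup_{x\in\Omega}\|\cN(x)-\cN_n(x)\|\le C\sum_{k=n+1}^\infty a_k,\ \ n\in\bN,
\end{equation}
where
$$
a_k:=\|\bP_k\|+\|\bbb_k\|,\qquad C:=\Bigl(1+\sup_{x\in\Omega}\|\cN_1(x)\|\Bigr)\exp\biggl(\sum_{k=2}^\infty a_k\biggr).
$$
\end{theorem}
\begin{proof}
Fix $x\in\Omega$ and write $x^{(n)}:=\cN_n(x)$. For $n\ge2$, the vector $x^{(n-1)}$ is a value of $\sigma$, so its components are nonnegative. Lemma \ref{relu} with $u:=x^{(n-1)}$ and $h:=\bP_nx^{(n-1)}+\bbb_n$ gives
\begin{equation}\label{step}
\|x^{(n)}-x^{(n-1)}\|\le\|\bP_nx^{(n-1)}+\bbb_n\|\le a_n\bigl(1+\|x^{(n-1)}\|\bigr).
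\end{equation}
By the triangle inequality,
\begin{equation}\label{growth}
1+\|x^{(n)}\|\le(1+a_n)\bigl(1+\|x^{(n-1)}\|\bigr)\le e^{a_n}\bigl(1+\|x^{(n-1)}\|\bigr),
\end{equation}
and hence $1+\|x^{(n)}\|\le C$ for all $n\in\bN$. Substituting this bound into \eqref{step}, we get
$$
\|\cN_n(x)-\cN_{n-1}(x)\|\le Ca_n,\ \ x\in\Omega,\ n\ge2.
$$
Both $\sum_{n\ge2}a_n$ and $C$ are finite, by \eqref{hyp} and the boundedness of $\Omega$. By the Weierstrass M-test, the series of continuous functions $\cN_1+\sum_{n\ge2}(\cN_n-\cN_{n-1})$ converges uniformly on $\Omega$. Its partial sums are the networks $\cN_n$, and bounding its tail gives \eqref{rate}.
\end{proof}

The order of the bound \eqref{rate} cannot be improved in general. For $m=1$, $\bP_k=0$ and $\bbb_k\ge0$, $k\ge2$, we have $\cN_n=\cN_1+\sum_{k=2}^n\bbb_k$, so the error is exactly $\sum_{k>n}a_k$.

We remark that the proof never uses the fact that $\bP_nu+\bbb_n$ is affine in $u$. It therefore applies to the residual networks of \cite{He}, in which the layers after the first are replaced by units
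$$
x^{(n)}=\sigma\bigl(x^{(n-1)}+\cF_n(x^{(n-1)})\bigr),\ \ n\ge2.
$$
Suppose that the residual functions $\cF_n:\bR^m\to\bR^m$ are continuous and that $\|\cF_n(u)\|\le a_n(1+\|u\|)$ for all $u\in\bR^m$, where $\sum_{n\ge2}a_n<+\infty$. Taking $h:=\cF_n(x^{(n-1)})$ in the proof shows that these networks converge uniformly on $\Omega$ and satisfy \eqref{rate}.

\section{Infinite Products of Matrices}

This section treats the results that the direct proof has bypassed.

On the way to their theorem, Xu and Zhang showed that under \eqref{hyp} the two sequences
\begin{equation}\label{limits}
A_n:=\prod_{i=1}^nJ_i\bW_i,\qquad \bc_n:=\sum_{i=1}^n\biggl(\prod_{j=i+1}^nJ_j\bW_j\biggr)J_i\bbb_i
\end{equation}
converge for arbitrary diagonal matrices $J_i$ of zeros and ones, even those that are not the activation pattern of any input. Here factors with larger indices stand on the left, and an empty product is $I$. This too can be proved without expanding a product. If $J$ is diagonal with entries in $[0,1]$, then the $\ell^1$-norm satisfies
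\begin{equation}\label{loss}
\|y-Jy\|_1=\sum_{i=1}^m(1-J_{ii})|y_i|=\|y\|_1-\|Jy\|_1,\ \ y\in\bR^m.
\end{equation}
Thus the distance by which $J$ moves a vector equals the decrease in its norm, and such decreases telescope. This is the idea behind the $\ell$-paracontracting matrices of Beyn and Elsner \cite{BE}.

\begin{theorem}\label{products}
Suppose that \eqref{hyp} holds and that $J_n\in\bR^{m\times m}$, $n\in\bN$, are diagonal with entries in $[0,1]$. Then for every $z^{(1)}\in\bR^m$ the sequence
$$
z^{(n)}:=J_n(\bW_nz^{(n-1)}+\bbb_n),\ \ n\ge2,
$$
converges. In particular, both sequences in \eqref{limits} converge.
\end{theorem}
\begin{proof}
All norms on a finite-dimensional space are equivalent, so \eqref{hyp} holds for the $\ell^1$-norm and its induced matrix norm. We use these norms throughout the proof. Let
$$
a_n:=\|\bP_n\|+\|\bbb_n\|,\qquad h^{(n)}:=\bP_nz^{(n-1)}+\bbb_n,\qquad y^{(n)}:=z^{(n-1)}+h^{(n)}.
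$$
Then $z^{(n)}=J_ny^{(n)}$ and
$$
\|z^{(n)}\|\le\|y^{(n)}\|\le\|z^{(n-1)}\|+\|h^{(n)}\|,\qquad \|h^{(n)}\|\le a_n\bigl(1+\|z^{(n-1)}\|\bigr).
$$
Hence \eqref{growth} holds with $z$ in place of $x$, and so $\|h^{(n)}\|\le C'a_n$ with $C':=(1+\|z^{(1)}\|)\exp(\sum_{k\ge2}a_k)$. By the triangle inequality and \eqref{loss},
$$
\|z^{(n)}-z^{(n-1)}\|\le\|y^{(n)}\|-\|z^{(n)}\|+\|h^{(n)}\|\le\|z^{(n-1)}\|-\|z^{(n)}\|+2C'a_n.
$$
Summing over $n$ yields
$$
\sum_{n=2}^\infty\|z^{(n)}-z^{(n-1)}\|\le\|z^{(1)}\|+2C'\sum_{n=2}^\infty a_n<+\infty,
$$
so $z^{(n)}$ converges.

The choice $z^{(1)}:=J_1\bbb_1$ gives $z^{(n)}=\bc_n$. If instead all the biases are replaced by zero and $z^{(1)}$ is a column of $J_1\bW_1$, then $z^{(n)}$ is the corresponding column of $A_n$.
\end{proof}

Theorem \ref{products} also shows that under \eqref{hyp} the networks \eqref{network} converge pointwise on $\bR^d$ when $\sigma$ is replaced by any function of the form $t\mapsto\theta(t)t$ with $0\le\theta\le1$. Indeed, once the input is fixed, each application of such a function is a multiplication by a diagonal matrix with entries in $[0,1]$. This includes the hyperbolic tangent, as well as the leaky ReLU treated in Theorem 2.2 of \cite{HXZ}.

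We end with the necessary condition on the bias vectors.

\begin{proposition}\label{necessary}
If $\bW_n\to I$ and the sequence $\bc_n$ in \eqref{limits} converges for the choice $J_i=I$, $i\in\bN$, then $\bbb_n\to0$.
\end{proposition}
\begin{proof}
Let $\bc$ be the limit of $\bc_n$. Then $\bbb_n=\bc_n-\bW_n\bc_{n-1}\to\bc-\bc=0$.
\end{proof}

Theorem 4.4 of \cite{XZ} reaches this conclusion assuming that $\sum_{n\ge2}\|\bP_n\|<+\infty$, that $\sum_{i>n}\|\bP_i\|=o(1/n)$, and that the biases are bounded. The first assumption already gives $\bW_n\to I$, so by Proposition \ref{necessary} the other two can be dropped.

{\small
\begin{thebibliography}{99}

\bibitem{BE} W.-J. Beyn and L. Elsner, Infinite products and paracontracting matrices, {\it Electron. J. Linear Algebra} {\bf 2} (1997), 1--8.

\bibitem{CP} P. L. Combettes and J.-C. Pesquet, Deep neural network structures solving variational inequalities, arXiv:1808.07526, 2018.

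\bibitem{He} K. He, X. Zhang, S. Ren, and J. Sun, Deep residual learning for image recognition, {\it Proc. IEEE Conference on Computer Vision and Pattern Recognition}, 2016, 770--778.

\bibitem{HXZ} W. Huang, Y. Xu, and H. Zhang, Convergence of deep neural networks with general activation functions and pooling, arXiv:2205.06570, 2022.

\bibitem{HZ} W. Huang and H. Zhang, Convergence analysis of deep residual networks, arXiv:2205.06571, 2022.

\bibitem{SH} J. Schmidt-Hieber, Nonparametric regression using deep neural networks with ReLU activation function, arXiv:1708.06633, 2017.

\bibitem{Shu} J. Shu, J. Jia, D. Meng, and Z. Xu, A limit theory of foundation models: a mathematical approach to understanding emergent intelligence and scaling laws, arXiv:2604.24037, 2026.

\bibitem{XZ} Y. Xu and H. Zhang, Convergence of deep ReLU networks, arXiv:2107.12530, 2021.

\bibitem{XZcnn} Y. Xu and H. Zhang, Convergence of deep convolutional neural networks, arXiv:2109.13542, 2021.

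\bibitem{XZuniform} Y. Xu and H. Zhang, Uniform convergence of deep neural networks with Lipschitz continuous activation functions and variable widths, arXiv:2306.01692, 2023.

\end{thebibliography}
}

\end{document}
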